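\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Margin-Free Finite Termination of Safeguarded Projected-Gradient Methods for Complementarity Constrained Least Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xiao, Zhang and Zhong recently bounded the number of iterations that a
safeguarded projected-gradient method needs to solve a generalized absolute
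value equation (GAVE) or a linear complementarity problem (LCP) exactly. Their
bound involves the distance from the solution set to the nearest wrong face,
and it is unbounded as the right-hand side varies. We remove this margin. For
regular square systems of order $n$ and condition number $\kappa$, which
include all P-matrix LCPs, we show that their method with a Newton refinement
terminates in $O(n\kappa^2\log\kappa)$ iterations for every right-hand side. A
bidiagonal family shows that this order is attained. For systems of arbitrary
shape and rank, we give a conjugate-gradient refinement with a margin-free
termination bound. It assumes of the problem only that projected stationary
points are solutions. In particular, a regular system with $m\leq n$ equations
is solved exactly with $O(m\kappa^2\log(n\kappa)+m^2)$ matrix-vector products.
\end{abstract}

\section{Introduction}

A linear system with complementarity constraints becomes easy once one knows
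which member of each complementary pair vanishes. A natural strategy is to let
a first-order method discover this pattern and to finish with linear algebra.
We ask how long this takes for the problem
\begin{equation}\label{eq:model}
  \min_{y=(u,v)\in\mathcal C}\Phi(y):=\frac12\|Pu+Qv-c\|^2,
\end{equation}
where $P,Q\in\mathbb R^{m\times n}$, $c\in\mathbb R^m$, and
\[
  \mathcal C:=\{(u,v)\in\mathbb R^n\times\mathbb R^n:
  u\geq0,\ v\geq0,\ u_iv_i=0\text{ for all }i\}.
\]
By a \emph{solution} we mean a point of
$\mathcal S:=\{y\in\mathcal C:\Phi(y)=0\}$. Two standard problems have this form.

\begin{example}[GAVE]
Take $P=A-B$, $Q=-A-B$ and $c=b$. Then $x$ satisfies $Ax-B|x|=b$ exactly when
$(x^+,x^-)\in\mathcal S$. Every pair $(P,Q)$ arises in this way.
\end{example}

\begin{example}[LCP]
Take $P=M$, $Q=-I$ and $c=b$. Then $\mathcal S$ consists of the pairs $(z,w)$
with $z\geq0$, $w=Mz-b\geq0$ and $z^\top w=0$.
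\end{example}

\subsection{Related work}

Projection methods on $\mathcal C$ were studied by Alcantara, Chen and Tam
\cite{ACT} and by Alcantara and Lee \cite{AL}. The latter proved global
convergence for P-matrix LCPs and used component identification for
acceleration. The closest work to ours is that of Xiao, Zhang and Zhong
\cite{XZZ}, who combine projected-gradient steps with a safeguarded linear
solve on a selected face. Their identification and termination bounds
\cite[Theorem~6 and Corollary~6]{XZZ} contain the term
\begin{equation}\label{eq:old}
  \frac{2\log\max\{1,2C_0/\gamma_{\mathcal S}\}}{\log(1/\theta)} .
\end{equation}
Here $\theta$ is a linear rate obtained from Hoffman constants, $C_0$ bounds
the initial error, and the margin $\gamma_{\mathcal S}$ is the distance from
$\mathcal S$ to the nearest face that misses it. For a unique nonzero solution
the margin is its smallest positive entry, so it can be arbitrarily small for
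fixed $P$ and $Q$. Their result assumes that projected stationary points are
solutions. It also needs a bounded level set, finitely many stepsizes, and a
refinement that returns a solution whenever the selected face contains one.
For $m<n$, the last requirement is itself a linear feasibility problem.

Bounds independent of the right-hand side are known for special square
systems. Simple principal pivoting needs $O(n)$ steps on K-matrix LCPs
\cite{FFGL}. For $x-B|x|=b$, the generalized Newton method \cite{Man} needs at
most $n+1$ steps if $\|B\|_\infty<1/2$ \cite{RR}. Chen and Xia \cite{CX}
proved that a Gauss--Southwell rule needs at most $n2^{1+4r/(1-r)^2}$ sign
flips if $\|B\|_\infty\leq r<1$. Interior-point methods cover all sufficient
LCPs, and their dependence on the handicap was recently improved in
\cite{ENV,MVV}. Those bounds involve the encoding length of the data,
including the right-hand side, and are not comparable with ours.

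Our proofs borrow a principle from linear programming \cite{Tar,DNV} and policy
iteration \cite{Ye,HMZ,Sch}: each sufficiently large reduction of the error
should settle one more variable. Counting Newton steps by geometrically
decreasing subset sums is familiar from fractional optimization \cite{Rad}.
Alternating gradient projection with conjugate gradients is classical for
convex quadratic programs \cite{MT}; see \cite{LC} for finitely convergent
conjugate-gradient methods in a convex setting without nondegeneracy. We know
of no earlier margin-free termination bound for a projected-gradient method on
the nonconvex problem \eqref{eq:model}.

\subsection{Contributions}

Let $\mu_C$ be the matrix modulus of \cite{XZZ}, recalled in \eqref{eq:mu}.
Call the system \emph{regular} if $\mu_C>0$, and put
$\kappa:=\|[P,Q]\|/\mu_C$. We prove three results, all in exact arithmetic.
\begin{itemize}
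\item For regular square systems, the method of \cite{XZZ} with the full Newton
point as its refinement, started at the origin, terminates in
$O(n\kappa^2\log\kappa)$ iterations. The bound is independent of $c$ and
allows degenerate solutions (Theorem~\ref{thm:upper}).

\item There are regular square instances and starting points on which the same
method needs $\Omega(n\kappa^2\log\kappa)$ iterations merely to select a
correct face (Theorem~\ref{thm:lower}). This determines its worst-case
complexity up to a constant factor (Corollary~\ref{cor:theta}).

\item For arbitrary $P$ and $Q$, we construct a matrix-free refinement with the
following property. If each projected-gradient step multiplies $\Phi$ by at
most $1-\eta$, then a solution is reached after
$O(\min\{m,n\}\,\eta^{-1}\log(2n/\eta))$ such steps, without knowledge of
$\eta$ (Theorem~\ref{thm:general}). This removes the margin, the bounded level
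set, the finite stepsize set and the assumption on the refinement from the
termination result of \cite{XZZ} (Corollary~\ref{cor:general}).
\end{itemize}

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and proves two elementary lemmas.
Section~\ref{sec:alg} states the two algorithms. Section~\ref{sec:conv} derives
a contraction estimate and then proves the three results in the order above.
Section~\ref{sec:end} discusses their limits.

\section{Preliminaries}\label{sec:prelim}

We mostly keep the notation of \cite{XZZ}. Norms are Euclidean or spectral,
logarithms are natural, and $\sigma_{\min}$ is the smallest of the
$\ell:=\min\{m,n\}$ singular values of an $m\times n$ matrix. Put
\[
  H:=[P,Q]\neq0,\qquad L:=\|H\|^2,\qquad r(y):=Hy-c,\qquad \rho(y):=\|r(y)\|.
\]
Thus $\nabla\Phi(y)=H^\top r(y)$, and $\rho$ is not normalized. The columns of
$H$ indexed by a set $\mathcal B$ form the matrix $H_{\mathcal B}$.

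The map $J(x):=(x^+,x^-)$ is a bijection from $\mathbb R^n$ onto $\mathcal C$.
A sign vector $s\in\{-1,1\}^n$ determines the face
$F_s:=\{J(x):s_ix_i\geq0\text{ for all }i\}$. The face \emph{selected} at
$y=(u,v)$ is $F_{\chi(y)}$, where $\chi_i(y)=-1$ if $v_i>0$ and $\chi_i(y)=1$
otherwise. For diagonal matrices $\Theta$ with entries in $[0,1]$, let
\begin{equation}\label{eq:mu}
  C_\Theta:=P\Theta-Q(I-\Theta),\qquad
  \mu_C:=\min_\Theta\sigma_{\min}(C_\Theta).
\end{equation}
We write $\Theta_s:=\frac12(I+\diag(s))$ and $C_s:=C_{\Theta_s}$. An LCP with a
P-matrix has $\mu_C>0$ \cite[Corollary~3]{XZZ}. Note that
$\|C_\Theta\|\leq\|H\|$, and that $\Theta=I/2$ gives $\kappa\geq\sqrt2$.

Since $t\mapsto t^+$ is nondecreasing and $1$-Lipschitz, for any $x,x'$ there
is a $\Theta$ with $x^+-x'^+=\Theta(x-x')$. Then
$HJ(x)-HJ(x')=C_\Theta(x-x')$. Hence, if $m\geq n$,
\begin{equation}\label{eq:bilip}
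  \mu_C\|x-x'\|\leq\|HJ(x)-HJ(x')\|\leq\|H\|\,\|x-x'\|.
\end{equation}

The projection $\Pi_{\mathcal C}$ acts separately on each pair
$(\xi_i,\zeta_i)$. It returns $(\xi_i^+,0)$ if $\xi_i^+\geq\zeta_i^+$ and
$(0,\zeta_i^+)$ if $\zeta_i^+\geq\xi_i^+$; see \cite[Proposition~1]{XZZ}. Ties
may be broken arbitrarily throughout. A \emph{projected-gradient step} with
stepsize $\alpha$ moves from $y\in\mathcal C$ to a point
\begin{equation}\label{eq:step}
  \bar y\in\Pi_{\mathcal C}\bigl(y-\alpha\nabla\Phi(y)\bigr).
\end{equation}
The point $y$ is \emph{$\alpha$-projected stationary} if $\bar y=y$ is
possible. The basic hypothesis of \cite{XZZ} is
\begin{equation}\label{eq:S}
  \text{for every $\alpha>0$, every $\alpha$-projected stationary point lies in $\mathcal S$.}
\end{equation}

We use Hoffman's bound \cite{Hof} in the following form. If $Z$ is a polyhedron,
$W$ is a matrix and $Z_0:=\{z\in Z:Wz=0\}$ is nonempty, then there is $h>0$ with
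$\operatorname{dist}(z,Z_0)\leq h\|Wz\|$ for all $z\in Z$.

The first lemma is a known fact about subset sums. A version of it was set in
the 1996 USA Mathematical Olympiad.

\begin{lemma}\label{lem:sums}
Let $b_1,\dots,b_t$ be positive subset sums of $k$ positive numbers, with
$b_{j+1}\leq b_j/2$ for all $j<t$. Then $t\leq k$.
\end{lemma}

\begin{proof}
Order the numbers as $a_1\leq\dots\leq a_k$, and let $A_i:=a_1+\dots+a_i$ and
$A_0:=0$. A positive subset sum $b$ satisfies $A_{i-1}<b\leq A_i$ for some $i$.
Its subset contains an index at least $i$, so $b\geq a_i$ and $2b>A_i$. Thus $b$
lies in one of the $k$ intervals $(A_i/2,A_i]$. Each of them contains at most
one $b_j$.
\end{proof}

The second lemma concerns the conjugate-gradient (CG) method for minimizing
$\|r^0+Wd\|$ \cite{HS}. Put $d^0:=0$, $r^t:=r^0+Wd^t$ and $g^t:=W^\top r^t$. The
next iterate $d^{t+1}$ is the minimizer over
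$\operatorname{span}\{g^0,\dots,g^t\}$, and it costs one product with $W$ and
one with $W^\top$. We stop by a relative test of the kind used in LSQR
\cite{PS}. The test bounds the length of the output however small the singular
values of $W$ are.

\begin{lemma}\label{lem:cg}
Let $\sigma>0$, and let $k$ be the first index with $\|g^k\|\leq\sigma\|r^k\|$.
Then
\[
  k\leq\rank W,\qquad \langle r^k,r^0\rangle=\|r^k\|^2,\qquad
  \|d^k\|\leq\sqrt k\,\|r^0\|/\sigma .
\]
\end{lemma}

\begin{proof}
By optimality, each $g^t$ is orthogonal to $g^0,\dots,g^{t-1}$, and hence to
$d^0,\dots,d^t$. Until the test is met, the $g^t$ are nonzero vectors in the
range of $W^\top$. Thus $k\leq\rank W$. For $t\leq k$ we have
$\langle r^k,r^k-r^t\rangle=\langle g^k,d^k-d^t\rangle=0$, so
$\langle r^k,r^t\rangle=\|r^k\|^2$. Therefore, for $t<k$,
\[
  |\langle g^t,d^k\rangle|=|\langle g^t,d^k-d^t\rangle|
  =|\langle r^t,r^k-r^t\rangle|=\|r^t\|^2-\|r^k\|^2
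  \leq\|g^t\|\,\|r^0\|/\sigma .
\]
Expanding $d^k$ in the orthogonal vectors $g^0,\dots,g^{k-1}$ gives the last
claim.
\end{proof}

\section{Algorithmic Framework}\label{sec:alg}

Both algorithms use the step \eqref{eq:step} and the safeguard of \cite{XZZ}: a
candidate replaces the current point only if its residual is no larger. They
differ in the candidate and in when it is computed.

Algorithm~\ref{alg:newton} is an instance of \cite[Algorithm~1]{XZZ}, which
leaves the candidate unspecified. We solve the linear system of the selected
face in the least-squares sense and map the result into $\mathcal C$ by $J$,
even when its signs disagree with that face. This is the generalized Newton
point \cite{Man}, and it is the first candidate tried by the GAVE code in
\cite[Section~5.1]{XZZ}. Fix $\tau\in(0,\infty]$. We allow any trigger
$\mathcal T_k$ such that
\begin{equation}\label{eq:trigger}
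  \rho(\bar y^{k+1})\leq\tau\max\{1,\|c\|\}\quad\Longrightarrow\quad
  \mathcal T_k\text{ holds}.
\end{equation}
The trigger of \cite{XZZ} has this property.

\begin{algorithm}[htbp]
\caption{Projected gradient with Newton refinement}\label{alg:newton}
\begin{algorithmic}[1]
\REQUIRE Data $(P,Q,c)$ and $y^0\in\mathcal C$.
\FOR{$k=0,1,2,\dots$}
\STATE Take a step \eqref{eq:step} from $y^k$ to $\bar y^{k+1}$ with stepsize
$\alpha_k$, and set $y^{k+1}=\bar y^{k+1}$.
\IF{$\mathcal T_k$ holds}
\STATE Compute $\widehat y^{k+1}=J(C_s^\dagger c)$, where $s=\chi(\bar y^{k+1})$.
\STATE If $\rho(\widehat y^{k+1})\leq\rho(\bar y^{k+1})$, set
$y^{k+1}=\widehat y^{k+1}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Without full column rank, a face solve may move far from the current point and
undo earlier progress. The second refinement avoids this by optimizing only
over entries that are large compared with the residual. For this algorithm we
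divide $H$ and $c$ by a constant so that $\|H\|\leq1$. Given
$y\in\mathcal C\setminus\mathcal S$ and $\Lambda\geq4n$, define subsets of
$\{1,\dots,2n\}$ by
\begin{equation}\label{eq:sets}
  \mathcal K(y):=\{j:y_j>\Lambda\rho(y)\},\qquad
  \mathcal B(y):=\{j:y_j>\Lambda^8\rho(y)\}.
\end{equation}
Let $y^\circ$ agree with $y$ on $\mathcal K(y)$ and vanish elsewhere. Run CG as
in Lemma~\ref{lem:cg} with
\[
  W=H_{\mathcal B(y)},\qquad r^0=r(y^\circ),\qquad \sigma=\Lambda^{-5}.
\]
The \emph{CG refinement} $\widehat y$ is obtained by adding the output to the
entries of $y^\circ$ indexed by $\mathcal B(y)$. If $\mathcal B(y)$ is empty,
then $\widehat y=y^\circ$. Lemma~\ref{lem:feasible} below shows that
$\widehat y\in\mathcal C$. Algorithm~\ref{alg:cg} finds a suitable $\Lambda$ by
repeated squaring.

\begin{algorithm}[htbp]
\caption{Projected gradient with CG refinement}\label{alg:cg}
\begin{algorithmic}[1]
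\REQUIRE Data $(P,Q,c)$ with $\|H\|\leq1$, and $y^0\in\mathcal C$. Stop as soon
as the current point or a candidate has zero residual.
\STATE Set $z=y^0$ and $\Lambda=4n$.
\LOOP
\FOR{$2\ell+1$ rounds}
\STATE From $z$, take steps \eqref{eq:step} until a point $y$ with
$\rho(y)\leq\Lambda^{-9}\rho(z)$ is reached.
\STATE Compute the CG refinement $\widehat y$ of $y$.
\STATE Set $z=\widehat y$ if $\rho(\widehat y)\leq\rho(y)$, and $z=y$ otherwise.
\ENDFOR
\STATE Replace $\Lambda$ by $\Lambda^2$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

We first show that every projected-gradient step removes a fixed fraction of
the objective. We then turn this rate into a termination bound for
Algorithm~\ref{alg:newton} and show that the bound is sharp. The last
subsection treats Algorithm~\ref{alg:cg}.

\subsection{Descent and contraction}

We impose the same stepsize range as \cite{XZZ}.

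\begin{assumption}\label{ass:step}
All stepsizes lie in an interval $[\underline\alpha,\overline\alpha]$ with
$0<\underline\alpha\leq\overline\alpha<1/L$.
\end{assumption}

\begin{definition}
A run of either algorithm has \emph{contraction constant} $\eta\in(0,1]$ if each
of its projected-gradient steps satisfies $\rho(\bar y)^2\leq(1-\eta)\rho(y)^2$.
\end{definition}

Under the hypotheses of \cite[Theorem~5]{XZZ}, the proof given there shows that
$\eta=1-\theta$ is a contraction constant, with $\theta$ as in \eqref{eq:old}. We
need such a constant under weaker hypotheses and uniformly in $c$. As in the
proximal Polyak--\L ojasiewicz analysis of \cite{KNS}, consider
\[
  \Delta_\alpha(y):=\max_{z\in\mathcal C}
  \Bigl\{2\langle\nabla\Phi(y),y-z\rangle-\frac1\alpha\|z-y\|^2\Bigr\}\geq0,
  \qquad y\in\mathcal C .
\]
The maximizers are exactly the points $\bar y$ in \eqref{eq:step}. Expanding
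$\|r(y)+H(\bar y-y)\|^2$ therefore gives
\begin{equation}\label{eq:descent}
  \rho(y)^2-\rho(\bar y)^2\geq\Delta_\alpha(y)
  +\Bigl(\frac1\alpha-L\Bigr)\|\bar y-y\|^2 .
\end{equation}
Part (i) of the next proposition quantifies the argument of
\cite[Theorem~4]{XZZ}. Parts (ii) and (iii) use the standard polyhedral argument
of \cite{Rob}, as does \cite[Proposition~4]{XZZ}.

\begin{proposition}\label{prop:eta}
Let Assumption~\ref{ass:step} hold.
\begin{enumerate}
\item[(i)] If $m\leq n$ and $\mu_C>0$, every run has contraction constant
$\underline\alpha\mu_C^2$.
\item[(ii)] If \eqref{eq:S} holds, every run has a contraction constant.
\item[(iii)] If \eqref{eq:S} holds for all $c\in H(\mathcal C)$, one constant,
depending only on $H$ and $\underline\alpha$, serves for all such $c$ and all
$y^0$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:descent}, it suffices to bound $\Delta_\alpha(y)$ below by
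$\eta\rho(y)^2$ when $\rho(y)\leq\rho(y^0)$.

(i) The maximum defining $\Delta_\alpha(y)$ splits into $n$ terms
$\delta_i\geq0$, one for each pair. Fix $i$, and put $p:=P_{:i}^\top r(y)$ and
$q:=Q_{:i}^\top r(y)$. We claim that
$\delta_i\geq\alpha(\theta_ip-(1-\theta_i)q)^2$ for some $\theta_i\in[0,1]$. If
$p,q\geq0$, choose $\theta_i$ to make the right side zero. Otherwise assume, by
symmetry, that $v_i=0$. If $u_i\geq\alpha p$, the pair $(u_i-\alpha p,0)$ gives
$\delta_i\geq\alpha p^2$, and we take $\theta_i=1$. If $u_i<\alpha p$, then
$p>0>q$. The pair $(0,-\alpha q)$ gives
$\delta_i\geq2pu_i-u_i^2/\alpha+\alpha q^2\geq\alpha q^2$, and we take
$\theta_i=0$. Summing over $i$ yields
$\Delta_\alpha(y)\geq\alpha\|C_\Theta^\top r(y)\|^2\geq\alpha\mu_C^2\rho(y)^2$.

(ii) Put $\beta:=\underline\alpha/2$. By the projection rule, the pairs $(y,z)$
with $y\in\mathcal C$ and $z\in\Pi_{\mathcal C}(y-\beta\nabla\Phi(y))$ form a
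finite union of polyhedra. So does their image under
$(y,z)\mapsto(r,d):=(r(y),z-y)$. Let $Z$ be one polyhedron of the image. If $Z$
contains a point with $d=0$, then by \eqref{eq:S} the only such point is the
origin, and Hoffman's bound gives $\|r\|\leq h_Z\|d\|$ on $Z$. Otherwise, by
compactness, $\|d\|$ is bounded away from zero on
$Z\cap\{\|r\|\leq\rho(y^0)\}$. Hence there is $h>0$ with
$\rho(y)\leq h\|z-y\|$ for all these pairs with $\rho(y)\leq\rho(y^0)$. Using $z$
in the maximum that defines $\Delta_\alpha(y)$, we get
\[
  \Delta_\alpha(y)\geq\Delta_\beta(y)
  +\Bigl(\frac1\beta-\frac1\alpha\Bigr)\|z-y\|^2
  \geq\frac{\rho(y)^2}{\underline\alpha h^2}.
\]

(iii) Write $c=Hy'$ and treat $y'\in\mathcal C$ as a further variable in the
proof of (ii). All the polyhedra are then cones and contain the origin. Only
the first case occurs, so $h$ depends on neither $c$ nor $y^0$.
\end{proof}

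\subsection{Iteration bounds for identification and termination}

No margin-free bound is possible if the face solution is discarded whenever it
leaves its face, as it is in \cite[(15)]{XZZ}.

\begin{example}\label{ex:margin}
Let $P=1$, $Q=-1$ and $c=-\gamma$ with $0<\gamma<1/2$. Take $y^0=(1,0)$ and
stepsize $1/4$. At $(u,0)$ the residual is $r=u+\gamma$, and the point to be
projected is $(u-r/4,r/4)$. While $r>2\gamma$, the projection stays on the first
axis and multiplies $r$ by $3/4$. The face solution $-\gamma$ is discarded each
time. Thus at least $\log(1/(2\gamma))/\log(4/3)$ iterations are needed.
\end{example}

The Newton point behaves differently because its residual is controlled by the
entries of the solution that have the wrong sign. When those entries are tiny,
the refinement skips all the scales above them.

\begin{theorem}\label{thm:upper}
Suppose that $m\geq n$, $\mu_C>0$, and a run of Algorithm~\ref{alg:newton} has
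contraction constant $\eta$. Then $\mathcal S$ consists of one point
$y^*=J(x^*)$. Let $n_*\leq n$ be the number of nonzero entries of $x^*$, and set
\[
  K_\tau:=\Bigl\lceil\frac2\eta\log\max\Bigl\{1,
  \frac{\rho(y^0)}{\tau\max\{1,\|c\|\}}\Bigr\}\Bigr\rceil,\qquad
  T:=\Bigl\lceil\frac{\log(4\kappa^4)}{\eta}\Bigr\rceil .
\]
For every $k\geq K_\tau+n_*T$, the face selected at $\bar y^{k+1}$ contains
$y^*$, and $y^{k+1}=y^*$.
\end{theorem}

\begin{proof}
Contraction and the safeguard give $\rho(y^k)\to0$. By \eqref{eq:bilip}, the
points $J^{-1}(y^k)$ form a Cauchy sequence, and its limit $x^*$ gives the only
solution. By \eqref{eq:trigger}, the trigger holds for all $k\geq K_\tau$.

For $s=\chi(\bar y^{k+1})$, define
\[
  w_k:=\sum_{i:\,s_ix_i^*<0}(x_i^*)^2 .
\]
Write $\bar y^{k+1}=J(\bar x)$. Each index in the sum satisfies
$|\bar x_i-x_i^*|\geq|x_i^*|$, so \eqref{eq:bilip} gives
\begin{equation}\label{eq:below}
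  \mu_C^2w_k\leq\rho(\bar y^{k+1})^2 .
\end{equation}

The vectors $J(x^*)$ and $(\Theta_sx^*,-(I-\Theta_s)x^*)$ differ only in the
pairs counted by $w_k$, and their squared distance is $2w_k$. Their images under
$H$ are $c$ and $C_sx^*$. Since $C_s$ has full column rank,
\[
  \|C_s^\dagger c-x^*\|^2=\|C_s^\dagger(c-C_sx^*)\|^2\leq2\kappa^2w_k .
\]
The safeguard and \eqref{eq:bilip} now give
\begin{equation}\label{eq:above}
  \rho(y^{k+1})^2\leq\rho(\widehat y^{k+1})^2\leq2\kappa^4\mu_C^2w_k,
  \qquad k\geq K_\tau .
\end{equation}

There are $T$ projected-gradient steps between $y^{k+1}$ and $\bar y^{k+T+1}$.
Combining \eqref{eq:below} and \eqref{eq:above}, we obtain
\[
  w_{k+T}\leq2\kappa^4(1-\eta)^Tw_k\leq\tfrac12w_k,\qquad k\geq K_\tau .
\]
Let $K:=K_\tau+n_*T$. If $w_K>0$, then $w_{K_\tau},w_{K_\tau+T},\dots,w_K$ are
$n_*+1$ positive subset sums of $n_*$ positive numbers, each at most half the
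previous one. This contradicts Lemma~\ref{lem:sums}. Hence $w_K=0$, which means
that the selected face contains $y^*$. By \eqref{eq:above}, $y^{K+1}=y^*$. All
later points $\bar y^{k+1}$ and $y^{k+1}$ have zero residual and so equal $y^*$.
\end{proof}

\begin{remark}
The term $K_\tau$ is only the wait for the trigger, and it vanishes for
$\tau=\infty$. The bound of \cite{XZZ} still applies to
Algorithm~\ref{alg:newton} under its own hypotheses, so one may take the smaller
of the two bounds.
\end{remark}

\subsection{A matching lower bound}

For square systems and stepsizes of order $1/L$, Theorem~\ref{thm:upper} charges
about $\kappa^2\log\kappa$ iterations to each coordinate. The next instance
makes the algorithm pay this price for every second coordinate in turn.

\begin{theorem}\label{thm:lower}
Let $n\geq2$, $\tau>0$ and $0<a\leq1/12$. There are a square instance with
$1/a\leq\kappa\leq2/a$ and a point $y^0$ with $\rho(y^0)\leq\|c\|$ that have the
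following property. For all stepsizes in $(0,1/L]$,
Algorithm~\ref{alg:newton} performs at least
\[
  \Bigl\lfloor\frac n2\Bigr\rfloor\frac1{2a^2}\log\frac1{6a}
\]
iterations before it reaches the solution or selects a face containing it.
\end{theorem}

\begin{proof}
\emph{The instance.}
Let $\pi_i:=1$ for odd $i$ and $\pi_i:=a$ for even $i$. Let $N$ be the shift
matrix with $(Nv)_1=0$ and $(Nv)_i=v_{i-1}$ for $i\geq2$. Set
\[
  P:=\diag(\pi),\qquad Q:=-I+aN,\qquad
  v_i^*:=\min\{1,\tau\}(2a^2)^{i-1},\qquad c:=Qv^* .
\]
Then $y^*=(0,v^*)$ is a solution. Also $c_1=-v_1^*$, and
$c_i=av_{i-1}^*-v_i^*>0$ for $i\geq2$.

From $L=\|PP^\top+QQ^\top\|$ we get $2\leq L\leq1+(1+a)^2\leq9/4$. The diagonal
matrix $E:=P\Theta+I-\Theta$ dominates both $aI$ and $I-\Theta$, and
$C_\Theta=(I-aN(I-\Theta)E^{-1})E$. Hence $\mu_C\geq a(1-a)$. Taking $\Theta=I$
gives $\mu_C\leq a$. Thus $1/a\leq\kappa\leq2/a$, and $y^*$ is the only solution.

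Let $F^j$ be the face whose first $j$ signs are $-1$ and whose other signs are
$1$. The only face containing $y^*$ is $F^n$. On $F^j$, the first $j$ entries of
$r(y)$ are those of $-(I-aN)(v-v^*)$. Since this matrix is lower triangular and
$a\leq1/2$,
\begin{equation}\label{eq:head}
  |v_i-v_i^*|\leq2\rho(y)\qquad(y\in F^j,\ i\leq j).
\end{equation}
For $j<n$, forward substitution solves the linear system of $F^j$:
\[
  \xi_i=-v_i^*\ \ (i\leq j),\qquad \xi_{j+1}=-v_{j+1}^*/\pi_{j+1},\qquad
  \xi_i=c_i/\pi_i>0\ \ (i\geq j+2).
\]
Denote the Newton point $J(\xi)$ by $z^j$. With unit vectors $e_i$ and
$e_{n+1}:=0$,
\begin{equation}\label{eq:zres}
  r(z^j)=v_{j+1}^*\Bigl[\Bigl(1-\frac1{\pi_{j+1}}\Bigr)e_{j+1}
  +\frac a{\pi_{j+1}}e_{j+2}\Bigr].
\end{equation}
Take $y^0:=z^0$. Then $\rho(y^0)=av_1^*\leq\min\{\|c\|,\tau\}$. The residual never
increases by \eqref{eq:descent}, so the trigger always holds.

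\emph{One stage.}
Let $j$ be even with $2\leq j\leq n$, and suppose that the current iterate is
$z^{j-2}$. Put $\delta:=av_{j-1}^*$, so that $v_j^*=2a\delta$. By
\eqref{eq:zres},
\begin{equation}\label{eq:reject}
  r(z^{j-2})=\delta e_j,\qquad \rho(z^{j-1})\geq2(1-a)\delta>\delta .
\end{equation}
Let $G:=C_sC_s^\top$, where $s$ is the sign vector of $F^{j-1}$. Then
$0\preceq G\preceq LI$ and $G_{jj}=2a^2$. Count the iterations from the start of
the stage, and consider the following property of the iterate $y$ after $t$ of
them:
\begin{equation}\label{eq:inv}
  v_i>0\ \ (i<j),\qquad u_j>0,\qquad u_i=c_i/\pi_i\ \ (i>j),\qquad
  r(y)=\delta\prod_{k<t}(I-\alpha_kG)\,e_j .
\end{equation}
It holds for $t=0$. Assume it for some $t$, and write $r:=r(y)$ and
$\alpha:=\alpha_t$. Then $\|r\|\leq\delta$. Diagonalizing $G$ and applying
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
  r_j\geq\delta\,e_j^\top(I-G/L)^te_j\geq\delta(1-G_{jj}/L)^t
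  \geq\delta(1-a^2)^t>0 .
\end{equation}

The $i$th pair of $\nabla\Phi(y)$ is $(\pi_ir_i,\,-r_i+ar_{i+1})$, where
$r_{n+1}:=0$. Every entry of $\alpha\nabla\Phi(y)$ has absolute value at most
$\delta/\sqrt L\leq\delta$. For $i>j$ we have $r_i=0$, so these pairs do not
move. For $i<j$, \eqref{eq:head} gives $v_i\geq v_{j-1}^*-2\delta\geq10\delta$, so
these pairs keep $v_i>0$. The $j$th pair before projection is
$(u_j-\alpha ar_j,\,\alpha r_j)$, and its second entry is positive. There are
two cases.

(a) The $j$th pair is projected onto the first axis. Then $u_j$ stays positive,
and the step is an unconstrained gradient step within $F^{j-1}$. It multiplies
$r$ by $I-\alpha G$. The candidate is $z^{j-1}$, which is rejected by
\eqref{eq:reject}. Hence \eqref{eq:inv} holds for $t+1$.

(b) The $j$th pair is projected onto the second axis. Then the face selected at
the new point $\bar y$ is $F^j$. If $j<n$, then $r_{j+1}(\bar y)=a\bar v_j$, and
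\eqref{eq:head} gives
\[
  v_j^*\leq\bar v_j+2\rho(\bar y)\leq(1/a+2)\rho(\bar y)\leq2\rho(\bar y)/a .
\]
By \eqref{eq:zres}, $\rho(z^j)\leq av_{j+1}^*=2a^3v_j^*\leq4a^2\rho(\bar y)$. So
$z^j$ is accepted, and it starts the next stage if $j+2\leq n$.

\emph{Length of a stage.}
Case (a) is forced when $u_j>2\delta$. By \eqref{eq:head},
\[
  r_j=au_j+v_j^*+a(v_{j-1}-v_{j-1}^*)\leq au_j+4a\delta ,
\]
so it is forced when $r_j>6a\delta$. By \eqref{eq:jensen} and
$1-a^2\geq e^{-2a^2}$, this holds for every $t<\frac1{2a^2}\log\frac1{6a}$.
There are $\lfloor n/2\rfloor$ stages, and neither $y^*$ nor $F^n$ appears
before case (b) occurs in the last of them.
\end{proof}

\begin{corollary}\label{cor:theta}
Use $\alpha_k=1/(2L)$ and a starting point with $\rho(y^0)\leq\|c\|$, such as the
origin. Algorithm~\ref{alg:newton} solves every regular square system, and in
particular every P-matrix LCP, within
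\[
  1+\bigl\lceil4\kappa^2\log\max\{1,1/\tau\}\bigr\rceil
  +n\bigl\lceil2\kappa^2\log(4\kappa^4)\bigr\rceil
\]
iterations. Fix $\tau$, and let $n\geq2$ and $\bar\kappa\geq24$. Over square
systems of order $n$ with $\kappa\leq\bar\kappa$ and such starting points, the
worst-case number of iterations is $\Theta(n\bar\kappa^2\log\bar\kappa)$, both
for identification and for termination.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:eta}(i) gives $\eta=1/(2\kappa^2)$. Apply
Theorem~\ref{thm:upper} for the upper bound, and Theorem~\ref{thm:lower} with
$a=2/\bar\kappa$ for the lower bound.
\end{proof}

\subsection{Finite termination without rank or boundedness assumptions}

We now let $P$ and $Q$ be arbitrary with $\|H\|\leq1$. There may be no
distinguished solution against which signs can be compared. We measure progress
instead by the columns indexed by $\mathcal B(y)$. The first lemma shows that
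projected-gradient steps cannot travel far compared with the residual.

\begin{lemma}\label{lem:path}
Suppose that Assumption~\ref{ass:step} holds and a run has contraction constant
$\eta$. Put
\begin{equation}\label{eq:Gamma}
  \Gamma:=\frac2{\sqrt{\eta(1/\overline\alpha-L)}} .
\end{equation}
If consecutive projected-gradient steps lead from $z$ to $y'$, then
$\|y'-z\|\leq\Gamma\rho(z)$.
\end{lemma}

\begin{proof}
For one step from $y\notin\mathcal S$, put $D:=\rho(y)^2-\rho(\bar y)^2$. Since
$D\geq\eta\rho(y)^2$,
\[
  \sqrt D\leq\frac D{\sqrt\eta\,\rho(y)}\leq\frac{2(\rho(y)-\rho(\bar y))}{\sqrt\eta}.
\]
By \eqref{eq:descent}, $\|\bar y-y\|\leq\Gamma(\rho(y)-\rho(\bar y))$. Sum over
the steps.
\end{proof}

The refinement also preserves large entries.

\begin{lemma}\label{lem:feasible}
Let $y\in\mathcal C\setminus\mathcal S$ and $\Lambda\geq4n$. Then
$\|y-y^\circ\|\leq\Lambda^2\rho(y)/4$. The CG refinement takes at most $\ell$ CG
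steps, vanishes outside $\mathcal K(y)$, and satisfies
$\widehat y_j\geq\frac34y_j$ for $j\in\mathcal K(y)$. In particular,
$\widehat y\in\mathcal C$.
\end{lemma}

\begin{proof}
The vector $y$ has at most $n$ nonzero entries. Hence
$\|y-y^\circ\|\leq\sqrt n\,\Lambda\rho(y)\leq\Lambda^2\rho(y)/4$, and so
$\rho(y^\circ)\leq\Lambda^2\rho(y)$. Also $\rank H_{\mathcal B(y)}\leq\ell$. By
Lemma~\ref{lem:cg}, CG takes at most $\ell$ steps, and
\[
  \|\widehat y-y^\circ\|\leq\sqrt n\,\Lambda^7\rho(y)\leq\Lambda^8\rho(y)/4 .
\]
CG changes only entries that exceed $\Lambda^8\rho(y)$, which gives the
remaining claims.
\end{proof}

The next lemma is the main step. The residual left by CG is nearly orthogonal
to the columns of the large entries. One round later, it is far from orthogonal
to the columns of the entries that are then large. This is true whether or not
the candidate was accepted.

\begin{lemma}\label{lem:growth}
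In the setting of Lemma~\ref{lem:path}, suppose that two consecutive rounds of
Algorithm~\ref{alg:cg} use the same $\Lambda\geq4\Gamma$ and compute refinements,
at $y$ and at $y'$. Put $\mathcal B:=\mathcal B(y)$,
$\mathcal B':=\mathcal B(y')$ and $\widehat r:=r(\widehat y)$. Then
$\mathcal B\subseteq\mathcal B'$, $\widehat r\neq0$, and
\begin{equation}\label{eq:growth}
  \|H_{\mathcal B}^\top\widehat r\|\leq\Lambda^{-5}\|\widehat r\|,\qquad
  \|H_{\mathcal B'}^\top\widehat r\|\geq\Lambda^{-2}\|\widehat r\| .
\end{equation}
\end{lemma}

\begin{proof}
Since the algorithm did not stop, $\widehat\rho:=\|\widehat r\|>0$. The first
inequality in \eqref{eq:growth} is the CG stopping test. The second round starts
at a point $z\in\{y,\widehat y\}$ with $\rho(z)=\min\{\rho(y),\widehat\rho\}$.
By Lemma~\ref{lem:path} and the rule that ends a round,
\begin{equation}\label{eq:round}
  \|y'-z\|\leq\Lambda\rho(z)/4,\qquad \rho(y')\leq\Lambda^{-9}\rho(z).
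\end{equation}
For $j\in\mathcal K(y)$, Lemma~\ref{lem:feasible} gives
$z_j>\frac34\Lambda\rho(y)$. Thus $y_j'>\frac12\Lambda\rho(y)>\Lambda^8\rho(y')$,
and
\[
  \mathcal B\subseteq\mathcal K(y)\subseteq\mathcal B' .
\]

Set $w:=\widehat y$ if the candidate was accepted, and $w:=y^\circ$ otherwise. In
both cases $w$ vanishes outside $\mathcal B'$, and
\begin{equation}\label{eq:w}
  \langle\widehat r,r(w)\rangle=\widehat\rho^{\,2},\qquad
  \|w-y'\|\leq\Lambda^2\widehat\rho/2 .
\end{equation}
In the first case $w=z$, so \eqref{eq:w} follows from \eqref{eq:round}. In the
second case the identity comes from Lemma~\ref{lem:cg}. Moreover, $z=y$ and
$\rho(y)<\widehat\rho$, so the inequality follows from Lemma~\ref{lem:feasible}
and \eqref{eq:round}.

The part of $y'$ outside $\mathcal B'$ has norm at most
$\sqrt n\,\Lambda^8\rho(y')\leq\sqrt n\,\widehat\rho/\Lambda\leq\widehat\rho/4$.
Also $\rho(y')\leq\widehat\rho/4$. Splitting $w-y'$ into its parts outside and
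inside $\mathcal B'$, we obtain
\[
  \widehat\rho^{\,2}
  =\langle\widehat r,r(y')\rangle+\langle H^\top\widehat r,w-y'\rangle
  \leq\frac{\widehat\rho^{\,2}}4+\frac{\widehat\rho^{\,2}}4
  +\|H_{\mathcal B'}^\top\widehat r\|\,\frac{\Lambda^2\widehat\rho}2 .
\]
This is the second inequality in \eqref{eq:growth}.
\end{proof}

A determinant now limits how often such a new direction can appear.

\begin{theorem}\label{thm:general}
Suppose that Assumption~\ref{ass:step} holds and a run of
Algorithm~\ref{alg:cg} has contraction constant $\eta$. With $\Gamma$ as in
\eqref{eq:Gamma}, the run stops at a point of $\mathcal S$ after at most
\begin{equation}\label{eq:main}
  38\,\bigl(2\min\{m,n\}+1\bigr)\,\frac{\log\max\{4n,16\Gamma^2\}}{\eta}
\end{equation}
projected-gradient steps. If $\overline\alpha\leq1/2$, then
$16\Gamma^2\leq64/\eta$, and the whole run, including all refinements, uses
\[
  O\Bigl(\frac\ell\eta\log\frac{2n}\eta+\ell^2\Bigr)
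\]
products with $H$ and $H^\top$. The implied constant is absolute.
\end{theorem}

\begin{proof}
By contraction, a round with parameter $\Lambda$ contains at most
\begin{equation}\label{eq:length}
  \lceil18\eta^{-1}\log\Lambda\rceil\leq19\eta^{-1}\log\Lambda
\end{equation}
projected-gradient steps. Call the $2\ell+1$ rounds that share one value of
$\Lambda$ a block. We claim that the algorithm stops during any block with
$\Lambda\geq4\Gamma$.

Suppose not. Then every round of the block computes a refinement. For the
corresponding sets $\mathcal B$, put
$G_{\mathcal B}:=I+\Lambda^{10}H_{\mathcal B}H_{\mathcal B}^\top$. Since
$\|H_{\mathcal B}\|\leq1$ and $\rank H_{\mathcal B}\leq\ell$,
\begin{equation}\label{eq:det}
  1\leq\det G_{\mathcal B}\leq(1+\Lambda^{10})^\ell .
\end{equation}
For two consecutive rounds, Lemma~\ref{lem:growth} gives
\[
  G_{\mathcal B'}\succeq G_{\mathcal B},\qquad
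  \widehat r^\top G_{\mathcal B}\widehat r\leq2\|\widehat r\|^2,\qquad
  \widehat r^\top G_{\mathcal B'}\widehat r\geq\Lambda^6\|\widehat r\|^2 .
\]
So all eigenvalues of
$G_{\mathcal B}^{-1/2}G_{\mathcal B'}G_{\mathcal B}^{-1/2}$ are at least $1$, and
the largest is at least $\Lambda^6/2$. As $\Lambda\geq4$,
\[
  \frac{\det G_{\mathcal B'}}{\det G_{\mathcal B}}\geq\frac{\Lambda^6}2
  >(1+\Lambda^{10})^{1/2}.
\]
Multiplying over the $2\ell$ consecutive pairs contradicts \eqref{eq:det}. This
proves the claim.

The last value of $\Lambda$ is therefore either $4n$ or the square of a number
below $4\Gamma$. It is at most $\Lambda_*:=\max\{4n,16\Gamma^2\}$. Since
$\log\Lambda$ doubles from one block to the next, its sum over all blocks is at
most $2\log\Lambda_*$. Together with \eqref{eq:length}, this gives
\eqref{eq:main}.

Now let $\overline\alpha\leq1/2$. Since $L\leq1$, we have
$\Gamma\leq2/\sqrt\eta$. Each refinement costs $O(\ell)$ products, so the
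refinements of the first block cost $O(\ell^2)$. A second block is needed only
if $4n<4\Gamma$. In that case $\ell<2/\eta$, and the cost of each refinement is
at most a constant multiple of the bound \eqref{eq:length} for its round.
\end{proof}

\begin{corollary}\label{cor:general}
Let Assumption~\ref{ass:step} hold.
\begin{enumerate}
\item[(i)] If \eqref{eq:S} holds, then Algorithm~\ref{alg:cg} reaches a solution
from every $y^0\in\mathcal C$, within the bound \eqref{eq:main}.
\item[(ii)] If \eqref{eq:S} holds for every consistent right-hand side, then the
number of steps is bounded independently of that right-hand side and of $y^0$.
\item[(iii)] Let $m\leq n$ and $\mu_C>0$. Scale the data so that $\|H\|=1$, and
use stepsize $1/2$. For every $c$ and $y^0$, Algorithm~\ref{alg:cg} finds a
solution with $O(m\kappa^2\log(n\kappa)+m^2)$ products with $H$ and $H^\top$.
\end{enumerate}
\end{corollary}

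\begin{proof}
Combine Theorem~\ref{thm:general} with parts (ii), (iii) and (i) of
Proposition~\ref{prop:eta}, respectively. In the last case
$\eta=1/(2\kappa^2)$.
\end{proof}

\begin{remark}
Under the hypotheses of \cite[Theorem~6]{XZZ}, one may take $\eta=1-\theta$. For
$\overline\alpha\leq1/2$, Theorem~\ref{thm:general} then replaces the factor
$\log(C_0/\gamma_{\mathcal S})$ in \eqref{eq:old} by one of order
$\ell\log(2n/(1-\theta))$. The earlier bound can be smaller when the margin is
large, but it grows without limit as the margin shrinks.
Condition \eqref{eq:S} cannot simply be omitted, since a run started at a
projected stationary point outside $\mathcal S$ may never move.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

Once projected-gradient steps converge linearly on \eqref{eq:model}, a
safeguarded refinement can finish in a time that does not involve the margin.
For regular square systems, the method of \cite{XZZ} with the Newton refinement
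has worst-case complexity $\Theta(n\kappa^2\log\kappa)$. The CG refinement gives
a margin-free bound for systems of any shape and rank, including those with
unbounded solution sets.

These results have limits. The number $\kappa$ can be exponential in the input
length, so they do not give a polynomial-time algorithm for P-matrix LCPs. The
lower bound concerns Algorithm~\ref{alg:newton} only, and it leaves open whether
damped Newton candidates can improve the factor $\kappa^2$. The powers of
$\Lambda$ in Algorithm~\ref{alg:cg} were chosen to keep the proof short. We have
not studied rounding errors or carried out numerical experiments.

\end{document}
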